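# The Maximum of the Hestenes–Stiefel and Dai–Yuan Parameters: Convergence and Failure under Exact Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subspace gradient method of Huo, Wu, Xia and Yao contains a conjugate gradient step with the parameter $\max\{\beta^{HS},\beta^{DY}\}$, which is used only when certain safeguard tests are passed. We ask whether this rule converges on its own, in the sense that $\liminf\|g_k\|=0$, for functions with a Lipschitz gradient and a bounded level set. The answer depends on which exact line search is used. If each step minimizes the function globally on the search ray, then every sequence of parameters between zero and this maximum gives convergence. If each step stops at the first local minimizer, the same holds for functions of two variables, real analytic functions and convex functions. With that second line search, however, the maximum rule fails in every dimension $n\ge3$, on a coercive $C^\infty$ function and from an open set of starting points. The Fletcher–Reeves method and the nonnegative Polak–Ribière–Polyak method, between which the rule switches, both converge on that function.

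**Keywords:** hybrid conjugate gradient method; exact line search; global convergence; counterexample

## 1. Introduction

Consider the problem of minimizing a smooth function $f:\mathbb R^n\to\mathbb R$. A conjugate gradient (CG) method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$
where $g_k=\nabla f(x_k)$. Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Hestenes–Stiefel (HS) [1] and Dai–Yuan (DY) [2] parameters are
$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$
Under an exact line search they equal the Polak–Ribière–Polyak (PRP) and Fletcher–Reeves (FR) parameters, respectively.

One of the four directions in the DSCG algorithm of Huo, Wu, Xia and Yao [3] is (1) with
$$\beta_k=\beta_k^{\max}:=\max\{\beta_k^{HS},\beta_k^{DY}\}.\tag{2}$$
Their step sizes satisfy the Zhang–Hager conditions [4] with the arithmetic mean,
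$$f_{k+1}\le C_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad C_k=\frac1{k+1}\sum_{j=0}^kf_j.\tag{3}$$
DSCG uses (2) only if the tests (22) and (23) of [3] hold. These tests are restrictive. After an exact line search they force $\|g_{k+1}\|\le\zeta_3\|g_k\|$, and the experiments in [3] take $\zeta_3=10^{-5}$. It is therefore natural to ask whether the rule (2) converges without them.

The known theory does not decide this. Zoutendijk [5] proved that FR converges with exact line searches. Powell [6] showed that PRP may cycle, using negative values of $\beta_k$. For bounded level sets, Gilbert and Nocedal [7] proved the convergence of PRP+, whose parameter is $\max\{\beta_k^{PRP},0\}$, and of all methods with $|\beta_k|\le\beta_k^{FR}$. The classical hybrids [8–10] take the *minimum* of the two parameters and so stay below FR or DY. Convex combinations of HS and DY with particular weights are studied in [11,12]. The rule (2) can exceed $\beta_k^{FR}$, so the argument for FR does not apply. It does not become small after a short step, so the argument for PRP+ does not apply either.

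The closest negative result that we know is due to Diao [13], who gave a planar example in which HS and BFGS fail with first local minimizers. In that example $\beta_k^{HS}\ge\beta_k^{DY}$, so it is also a run of (2). However, its iterates escape to infinity, and PRP+ fails on it as well. The question for bounded level sets, where FR and PRP+ both converge, appears not to have been considered.

We answer it for exact line searches, assuming a Lipschitz gradient and a bounded level set. Convergence always means finite termination or $\liminf\|g_k\|=0$.

- With global minimization on each ray, every choice $0\le\beta_k\le\beta_k^{\max}$ converges (Theorem 1). This covers arbitrary switching and averaging among steepest descent, FR and PRP+.
- With first local minimizers, the same choices converge if $n\le2$, or $f$ is real analytic, or $f$ is convex (Theorem 2).
- With first local minimizers and $n\ge3$, the rule (2) can fail on a coercive $C^\infty$ function from an open set of starting points, with all steps satisfying (3) (Theorem 3).

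Section 2 collects the assumptions and two preliminary lemmas. The convergence theorems are proved in Section 3, and the counterexample is constructed in Section 4. Section 5 contains the conclusions.

## 2. Preliminary

**Assumption 1.** The function $f$ is continuously differentiable, and the level set $\{x:f(x)\le f_0\}$ is bounded, with diameter $D$.

**Assumption 2.** The gradient of $f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

We distinguish two kinds of exact line search.

- **(G)** The step $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over all $\alpha\ge0$.
- **(M)** The function $f(x_k+\alpha d_k)$ is nonincreasing on $[0,\alpha_k]$, and $g_{k+1}^Td_k=0$.

The first local minimizer and the first stationary point on the ray both satisfy (M).

We assume that $g_k\ne0$ for all $k$, since otherwise the method terminates. Under either line search, $g_k^Td_k=-\|g_k\|^2$ and $d_k^Ty_k=\|g_k\|^2$. Define
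$$p_k=\frac{d_k}{\|g_k\|^2},\qquad M_k=\|p_k\|,\qquad r_k=\frac{\beta_k}{\beta_k^{DY}}.$$
Then $g_k^Tp_k=-1$, $g_k^Tp_{k-1}=0$, and
$$p_k=r_kp_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad M_k^2=r_k^2M_{k-1}^2+\frac1{\|g_k\|^2}.\tag{4}$$
The condition $0\le\beta_k\le\beta_k^{\max}$ becomes
$$0\le r_k\le1+\frac{\max\{0,-g_k^Tg_{k-1}\}}{\|g_k\|^2},\tag{5}$$
and the rule (2) is the case of equality on the right. We call the step $s_k$ *obtuse* if $g_{k+1}^Tg_k<0$. Thus (2) differs from FR exactly after obtuse steps.

The next two lemmas are Zoutendijk's argument [5] in this notation.

**Lemma 1.** *Under Assumptions 1 and 2, with (G) or (M),*
$$\|s_k\|\ge\frac1{LM_k},\qquad f_k-f_{k+1}\ge\frac1{2LM_k^2}.$$

**Proof.** The derivative of $f$ in the direction $p_k/M_k$ is $-1/M_k$ at $x_k$ and $0$ at $x_{k+1}$. This gives the first inequality. Hence the point $x_k+p_k/(LM_k^2)$ lies on the step. Under either line search, its value is at least $f_{k+1}$. By Assumption 2, its value is at most $f_k-1/(2LM_k^2)$. □

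**Lemma 2.** *Suppose in addition that (5) holds and that $\|g_k\|\ge\epsilon>0$ for all $k$. Then $M_k^2/k$ is unbounded, and infinitely many steps are obtuse.*

**Proof.** Lemma 1 gives $\sum M_k^{-2}<\infty$, which excludes $M_k^2=O(k)$. If only finitely many steps were obtuse, then eventually $r_k\le1$, and (4) would give $M_k^2=O(k)$. □

## 3. Convergence Analysis

### 3.1. Global Minimization on the Ray

Under (G), an obtuse step can be only slightly obtuse when $M_k$ is large. Otherwise the preceding line search would have missed a lower point.

**Lemma 3.** *Let Assumptions 1 and 2, (G) and (5) hold, and put $\gamma_k=\|s_k\|/M_k$. Then*
$$-g_{k+1}^Tg_k\le\frac L2\gamma_k.$$

**Proof.** For $k=0$ the left side is zero. Let $k\ge1$. Since $s_k=\gamma_kp_k$, Equation (4) gives
$$\bar x:=x_{k+1}+\gamma_k\frac{g_k}{\|g_k\|^2}=x_k+\gamma_kr_kp_{k-1}.$$
As $r_k\ge0$, this point lies on the preceding search ray. Therefore
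$$f_{k+1}\le f_k\le f(\bar x)\le f_{k+1}+\gamma_k\frac{g_{k+1}^Tg_k}{\|g_k\|^2}+\frac{L\gamma_k^2}{2\|g_k\|^2},$$
and the claim follows. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, let the steps satisfy (G), and let $0\le\beta_k\le\beta_k^{\max}$ for all $k\ge1$. Then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$, and put $b=L/(2\epsilon^2)$. By (5) and Lemma 3, $0\le r_{k+1}\le1+b\gamma_k$. Define
$$q_k=p_k-b(x_k-x_0).$$
From (4) and $s_k=\gamma_kp_k$,
$$q_{k+1}=\bar q_k-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \bar q_k=(r_{k+1}-b\gamma_k)p_k-b(x_k-x_0).$$
The coefficient of $p_k$ lies in $[-b\gamma_k,1]$. Hence $\bar q_k$ lies on the segment joining $-b(x_{k+1}-x_0)$ to $q_k$, and so
$$\|\bar q_k\|\le\max\{\|q_k\|,bD\}.$$
Moreover, $g_{k+1}^Tp_k=0$ gives $|g_{k+1}^T\bar q_k|\le bD\|g_{k+1}\|$. Consequently,
$$\|q_{k+1}\|^2\le\max\{\|q_k\|^2,b^2D^2\}+\frac{2bD}{\epsilon}+\frac1{\epsilon^2}.$$
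Thus $\|q_k\|^2=O(k)$. Since $M_k\le\|q_k\|+bD$, this contradicts Lemma 2. □

### 3.2. Monotone Line Search

Case III below is in the spirit of Powell's two-variable theorem for the DFP method [14].

**Theorem 2.** *Let Assumptions 1 and 2 hold, let the steps satisfy (M), and let $0\le\beta_k\le\beta_k^{\max}$ for all $k\ge1$. If $f$ is convex, or $f$ is real analytic on $\mathbb R^n$, or $n\le2$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Case I: $f$ is convex. Then (M) implies (G), and Theorem 1 applies.

For the other cases, suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. By Lemma 2 there are infinitely many obtuse steps. Each has $\|y_k\|\ge\epsilon$, and hence $\|s_k\|\ge\epsilon/L$. Along a subsequence of these steps, $x_k\to x'$ and $x_{k+1}\to x''\ne x'$.

The values $f_k$ decrease strictly to a limit $f_\infty$. By (M),
$$f_\infty<f_{k+1}\le f(x)\le f_k\qquad\text{for }x\in[x_k,x_{k+1}].\tag{6}$$
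Therefore $f\equiv f_\infty$ on the segment $J=[x',x'']$.

Case II: $f$ is real analytic. Then $f\equiv f_\infty$ on the whole line through $J$, contrary to Assumption 1.

Case III: $n\le2$. For $n=1$ the method terminates after one step, so let $n=2$. Choose orthonormal coordinates in which $J=[0,l]\times\{0\}$. The gradients at $x'$ and $x''$ are nonzero and normal to $J$, and their inner product is nonpositive. They therefore point in opposite directions.

After a reflection if necessary, we can choose $0<t<t'<l$ with $\partial_2f(t,0)>0>\partial_2f(t',0)$. For large $k$ in the subsequence, the step contains points $(t,h)$ and $(t',h')$ with $h,h'\to0$. By (6), $f>f_\infty$ at both points, which forces $h>0>h'$. So the step meets $J$, where $f=f_\infty$. This contradicts (6). □

## 4. A Counterexample

In the example, the iterates circle a cylinder whose cross-section has a flat side. The vector $p_k$ is very long, so the direction turns only slightly at each iterate. Ripples on the flat side force an obtuse step in every circuit, and this step multiplies $M_k$ by about $3/2$. The same ripples damp the motion along the axis, which makes the behavior stable.

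### 4.1. Description of the Function

Use coordinates $(t,w,z)$ in $\mathbb R^3$. Fix a compact convex set $K\subset\{w\le0\}$ in the $(t,w)$-plane that has nonempty interior and $C^\infty$ boundary and contains $[-1,7]\times\{0\}$. Let $P(t,w)$ be the distance to $K$. This function is convex, and outside $K$ it is smooth with $\|\nabla P\|=1$. In the strip
$$S=\{0\le t\le6,\ w>0\}$$
we have $P=w$.

Let $\nu>0$ be small. In this section, the constants in $O(\cdot)$ depend only on $K$. Define three *windows* $I_i=[t_i,t_i+\nu^2]$ by the following data.

| $i$ | $t_i$ | $\tau_i$ | $\kappa_i$ |
|---|---|---|---|
| 0 | 0 | 0 | $1$ |
| 1 | 3 | 2 | $1+10\nu$ |
| 2 | 4 | $-1$ | $1+8\nu$ |

Choose $\tau\in C^\infty(\mathbb R)$, supported in $[0,6]$, such that $|\tau|\le3$, $|\tau'|\le4$ and
$$\tau(t_i)=\tau_i,\qquad\max_{I_i}\tau'=\kappa_i,\qquad\tau'\le\tfrac34\ \text{ outside the windows}.\tag{7}$$
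This is possible because the mean slopes required on the three remaining intervals are $2/3$, $-3$ and $1/2$, up to $O(\nu^2)$. Put
$$F(t,w,z)=\begin{cases}w+\tau(t)z,&(t,w)\in S,\\ P(t,w),&\text{otherwise}.\end{cases}$$
On $\{P>0\}$ the function $F$ is smooth and $\|\nabla F\|\ge1$. Let
$$R=\{1\le P\le2,\ 0\le z\le1\}.$$

Choose $T>1$, depending only on $K$, so that $P\ge3$ whenever $t\le1-T$. Put $c=(-T,\frac74,\frac12\nu^2)$. Take a large ball containing $R$ and $B(c,1)$ in its interior. Let $\tilde F\in C^\infty(\mathbb R^3)$ equal $F$ on the part of this ball where $P\ge1/2$, and equal $\|x\|^2$ outside a compact set.

Let $\chi$ be a smooth nonincreasing function of $\|x-c\|$ that equals $1$ for $\|x-c\|\le1/2$ and $0$ for $\|x-c\|\ge1$. For a constant $H\ge1+\max_{B(c,1)}F$, define
$$f=\chi\cdot\left(H-\tfrac12\|x-c\|^2\right)+(1-\chi)\tilde F.\tag{8}$$
Then $f$ is $C^\infty$ and coercive, its gradient is Lipschitz continuous, and $f=F$ near $R$.

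### 4.2. Analysis of One Circuit

Apply the rule (2) to $f$, with arbitrary steps satisfying (M). The *path* is the polygon through the iterates. At a point of the path, $p$ denotes the vector $p_k$ of the segment along which that point is reached. Since $r_k\ge1$, Equation (4) shows that $\|p\|$ never decreases.

The path cannot remain in $R$ and have finite length. If it did, the iterates would converge to a nonstationary point, and only finitely many steps would be obtuse, contrary to Lemma 2.

When the $t$-component $p^t$ of $p$ is positive, we define slopes $\xi$ and $u$ by
$$p=p^t(1,-\xi,u).$$
An arrival of the path at a point $(0,w,Z)$, with $p^t>0$ and $\|p\|=M$, is called *admissible* if
$$\begin{gathered}0<Z\le\nu^2,\qquad MZ\ge\nu^{-2},\qquad 0\le\xi\le2/M,\\ -\tfrac32\nu Z\le u\le0,\qquad \tfrac32+\nu^{-3/2}Z\le w\le2.\end{gathered}\tag{9}$$

**Lemma 4.** *Let $\nu$ be sufficiently small. After an admissible arrival, the path crosses the strip inside $R$. On the way, $w$ decreases by an amount in $[0,12Z]$, and $\|p\|$ grows by a factor of at least $1.4$. At $t=6$,*
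$$0\le\xi\le2Z,\qquad u=-\nu Z(1+O(\nu)),\qquad 1-10\nu\le z/Z\le1-5\nu.$$

**Proof.** Put $\hat z=z/Z$, $\hat u=u/Z$ and $\hat\xi=\xi/Z$. We work under the provisional bounds
$$0<\hat z\le2,\qquad|\hat u|\le2,\qquad0\le\hat\xi\le2.$$
The estimates below show that these bounds are never violated.

*One update.* At an iterate in the strip, $g=(\tau'z,1,\tau)$. By (4), the new direction is a positive multiple of $(1,-\xi,u)-\lambda g$, where
$$0<\lambda=\frac1{rp^t\|g\|^2}\le\frac2M\le2\nu^2Z.$$
Hence $p^t$ stays positive, and the slopes change by
$$\Delta\xi=\frac{\lambda(1+\tau'z\xi)}{1-\lambda\tau'z},\qquad \Delta u=-\frac{\lambda(\tau-\tau'zu)}{1-\lambda\tau'z}.$$
In particular,
$$0<\Delta\hat\xi=O(\nu^2),\qquad\Delta\hat u=-(\tau+O(\nu^2))\Delta\hat\xi.\tag{10}$$
Parametrize the path by $t$. Then $d\hat z/dt=\hat u$ and $df/dt=ZE$, where
$$E=\tau'\hat z+\tau\hat u-\hat\xi.$$
By (M), $E\le0$ everywhere, and $E=0$ on arrival at each iterate.

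*One window.* Let $\hat z_i,\hat u_i,\hat\xi_i$ be the values on arrival at $t_i$, and put $\Lambda=\hat\xi-\hat\xi_i$. Within $I_i$ we have $\hat z=\hat z_i+O(\nu^2)$ and $\tau=\tau_i+O(\nu^2)$. Summing (10) gives $\hat u=\hat u_i-\tau_i\Lambda+O(\nu^2)$. Therefore
$$E=(\tau'-\kappa_i)\hat z_i+(1+\tau_i^2)(\Lambda_i-\Lambda)+O(\nu^2),\qquad \Lambda_i:=\frac{\kappa_i\hat z_i+\tau_i\hat u_i-\hat\xi_i}{1+\tau_i^2}.$$
Suppose that $\Lambda_i>0$. At an iterate, $E=0$ and $\tau'\le\kappa_i$ give $\Lambda\le\Lambda_i+O(\nu^2)$. By (10), this bound also holds after the update. At a point where $\tau'=\kappa_i$, the inequality $E\le0$ gives $\Lambda\ge\Lambda_i-O(\nu^2)$. Since $\Lambda$ is nondecreasing, the total changes across the window are
$$\Delta\hat\xi=\Lambda_i+O(\nu^2),\qquad\Delta\hat u=-\tau_i\Lambda_i+O(\nu^2).\tag{11}$$

*Outside the windows.* If $\hat z=1+O(\nu)$, $\hat u=O(\nu)$ and $\hat\xi=1+O(\nu)$, then (7) gives $E\le-\frac14+O(\nu)<0$. So there are no iterates there, and the slopes are constant.

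*The three windows.* By (9), initially $\hat z=1$, $\hat\xi=O(\nu^2)$ and $\hat u=-a\nu$ with $0\le a\le3/2$. Applying the last two paragraphs alternately gives the following values, each up to $O(\nu^2)$.

| $i$ | $\hat z_i$ | $\Lambda_i$ | $\hat u$ after $I_i$ | $\hat\xi$ after $I_i$ |
|---|---|---|---|---|
| 0 | $1$ | $1$ | $-a\nu$ | $1$ |
| 1 | $1-3a\nu$ | $(2-a)\nu$ | $(a-4)\nu$ | $1+(2-a)\nu$ |
| 2 | $1-(4+2a)\nu$ | $(3-a)\nu$ | $-\nu$ | $1+(5-2a)\nu$ |

Every $\Lambda_i$ is at least $\nu/2+O(\nu^2)>0$, and the provisional bounds hold throughout. At $t=6$ we have $\hat z=1-(6+2a)\nu+O(\nu^2)$. This proves the claims about $z$, $u$ and $\xi$. The claim about $w$ follows from $dw/dt=-\xi$.

By (11), both $I_1$ and $I_2$ contain iterates. The last iterate in $I_1$ and the first in $I_2$ are consecutive. Their gradients are $(0,1,2)+O(\nu^2)$ and $(0,1,-1)+O(\nu^2)$. Equality in (5) gives $r=\frac32+O(\nu^2)$ at the second of them, and (4) gives the growth of $\|p\|$. □

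**Lemma 5.** *Let $\nu$ be sufficiently small. After an admissible arrival, the path makes one circuit of length $O(1)$ inside $R$ and arrives admissibly again, with $M'\ge1.4M$.*

**Proof.** We continue from $t=6$ in Lemma 4. Outside the strip, $g=(\nabla P,0)$. Let $\bar p$ be the $(t,w)$-part of $p$, and put $m=\|\bar p\|$ and $v=p^z/m$. At an iterate, $\bar p\perp\nabla P$, and (4) gives
$$\bar p_+=r\bar p-\nabla P,\qquad p_+^z=rp^z.\tag{12}$$
Thus $v$ keeps its sign and $|v|$ does not increase. By Lemma 4,
$$-\nu Z(1+O(\nu))\le v\le0.\tag{13}$$

Let $e$ be the clockwise unit tangent to the level curves of $P$, and write
$$\bar p/m=e\cos\psi-\nabla P\sin\psi.$$
The derivative of $P$ with respect to planar arc length is $-\sin\psi$. Along a segment, this derivative is nondecreasing by convexity and nonpositive by (M). Hence $\psi$ is nonincreasing and nonnegative along each segment.

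At $t=6$ we have $\psi=\arctan\xi\le2Z$. At an iterate, (12) changes $\psi$ from $0$ to
$$\arcsin(1/m_+)\le\frac{3}{2\|p_+\|}\le\frac32\nu^2Z.\tag{14}$$
So $0\le\psi\le2Z$ until the path returns to the strip.

The point of $\partial K$ nearest to the path moves clockwise with speed $\cos\psi/(1+\varkappa P)$, where $\varkappa$ is the curvature of $\partial K$. This speed has a positive lower bound depending only on $K$. Therefore the path returns to the side $t=0$ of the strip after a length $O(1)$. On the way, $P$ decreases by $O(Z)$, and by (13), $z$ decreases by $O(\nu Z)$. In particular, the path stays in $R$.

Denote the new values by primes. Together with Lemma 4, we have
$$1-O(\nu)\le Z'/Z\le1-5\nu,\qquad M'\ge1.4M,\qquad0\le w-w'=O(Z).$$
The first two conditions in (9) follow.

A straight line cannot return from $t=6$ to $t=0$, so the return passes through at least one iterate. By (14), $0\le\xi'=\tan\psi\le2/M'$. By (13), $u'=v/\cos\psi$ lies in $[-\frac32\nu Z',0]$. Finally,
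$$\nu^{-3/2}(Z-Z')\ge5\nu^{-1/2}Z\ge w-w'$$
for small $\nu$, which gives the last condition in (9). □

### 4.3. Failure from an Open Set

**Theorem 3.** *For every $n\ge3$, there are a coercive function $f\in C^\infty(\mathbb R^n)$ with Lipschitz continuous gradient and a nonempty open set $U$ with the following property. For every $x_0\in U$ and every choice of steps satisfying (M), the method (1), (2) has*
$$\|g_k\|\ge1\qquad\text{for all }k\ge1.$$
*Moreover, all these steps satisfy (3) for every $\delta,\sigma\in(0,1)$.*

**Proof.** First let $n=3$, and take $f$ from (8) with $\nu$ fixed and sufficiently small. Define the open set
$$U=\left\{c+\eta(1,-\xi,u):\ 0<\xi<\eta<\nu^5,\ \ -\tfrac14\nu^3<u<0\right\}.$$
For $x_0\in U$ we have $d_0=x_0-c$ and $1/(2\eta)\le M_0\le1/\eta$.

Along the first ray, $P$ is convex and has $t$-derivative $-\xi<0$ at $t=0$. Its derivative is therefore negative for all $t\le0$. The ray points radially away from $c$, and $H-\frac12\|x-c\|^2\ge F$ on $B(c,1)$. Differentiating (8) now shows that $f$ also has a negative derivative along the ray from $x_0$ up to $t=0$.

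The first step therefore reaches $t=0$. It does so with
$$w=\tfrac74-T\xi,\qquad Z=\tfrac12\nu^2+Tu\in\left[\tfrac14\nu^2,\tfrac12\nu^2\right],\qquad M=M_0.$$
These values satisfy (9). By Lemma 5 and induction, the path then stays in $R$ forever. Hence $\|g_k\|\ge1$ for all $k\ge1$.

It remains to verify (3). The second inequality is immediate from $g_{k+1}^Td_k=0$. For the first, monotonicity gives
$$C_k-f_{k+1}\ge\frac{f_0-f_{k+1}}{k+1}\ge\frac{H-4}{k+1},\qquad\text{while}\qquad-\alpha_kg_k^Td_k=\frac{\|s_k\|}{M_k}.\tag{15}$$
Let $L_0=\max_R\|\nabla^2F\|$. As in Lemma 1, $\|s_j\|\ge1/(L_0M_j)$ for $j\ge1$. Each circuit has bounded length. So the number of iterates $x_j$ with $j\le k$ in any one circuit is at most a constant times the largest of the corresponding $M_j$.

Each complete circuit multiplies $M$ by at least $1.4$. Summing a geometric series gives $k+1\le AM_k$, where $A$ does not depend on $H$, on $x_0$ or on the choice of steps. The lengths $\|s_k\|$ are bounded independently of these as well. By (15), condition (3) holds for all $k$ once $H$ is large enough.

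For $n>3$, use $f(x)+\phi(\|\tilde x\|^2)$ with $\tilde x\in\mathbb R^{n-3}$. Here $\phi$ is smooth, vanishes on $[0,1]$ and equals the identity for large arguments. For starting points in $U\times\{\|\tilde x\|<1\}$, the extra variables never change. □

**Remark 1.** DSCG also applies Andrei's acceleration [15], which multiplies a step by $-g_k^Td_k/(y_k^Td_k)$. This factor equals $1$ after an exact step. Hence Theorem 3 applies to the variant of DSCG that always uses the direction (2), without the safeguard tests.

## 5. Conclusions and Discussion

For functions with a Lipschitz gradient and a bounded level set, the convergence of the rule $\max\{\beta^{HS},\beta^{DY}\}$ depends on the kind of exact line search. Under global minimization on the ray, it converges, as does every smaller nonnegative parameter sequence. Under first local minimization, it can fail from an open set of starting points. This happens although each of its parameters is that of FR or PRP+, and both of those methods converge on the same function [5,7]. Some safeguard for this direction, such as the tests in DSCG, is therefore needed in general.

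Theorems 1 and 2 show that the counterexample cannot be improved in several respects. The dimension cannot be lowered to two, the function cannot be made real analytic or convex, and the steps cannot all be global minimizers on their rays. The last point contrasts with BFGS, which can fail with global line minimizers, although the example in [16] is unbounded below. Diao's example [13] shows that the bounded level set cannot be dropped from the planar case of Theorem 2.

Our positive results concern exact line searches only. Lemma 3 uses just one function value on the preceding ray, which suggests looking for a practical inexact line search that preserves Theorem 1.

## References

1. Hestenes, M.R.; Stiefel, E. Methods of conjugate gradients for solving linear systems. *J. Res. Natl. Bur. Stand.* **1952**, *49*, 409–436.
2. Dai, Y.H.; Yuan, Y. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.* **1999**, *10*, 177–182.
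3. Huo, J.; Wu, Y.; Xia, G.; Yao, S. A dynamically adjusted subspace gradient method and its application in image restoration. *Symmetry* **2021**, *13*, 2450.
4. Zhang, H.; Hager, W.W. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J. Optim.* **2004**, *14*, 1043–1056.
5. Zoutendijk, G. Nonlinear programming, computational methods. In *Integer and Nonlinear Programming*; Abadie, J., Ed.; North-Holland: Amsterdam, 1970; pp. 37–86.
6. Powell, M.J.D. Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*; Lecture Notes in Mathematics 1066; Springer: Berlin, 1984; pp. 122–141.
7. Gilbert, J.C.; Nocedal, J. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **1992**, *2*, 21–42.
8. Touati-Ahmed, D.; Storey, C. Efficient hybrid conjugate gradient techniques. *J. Optim. Theory Appl.* **1990**, *64*, 379–397.
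9. Hu, Y.F.; Storey, C. Global convergence result for conjugate gradient methods. *J. Optim. Theory Appl.* **1991**, *71*, 399–405.
10. Dai, Y.H.; Yuan, Y. An efficient hybrid conjugate gradient method for unconstrained optimization. *Ann. Oper. Res.* **2001**, *103*, 33–47.
11. Andrei, N. Another hybrid conjugate gradient algorithm for unconstrained optimization. *Numer. Algorithms* **2008**, *47*, 143–156.
12. Babaie-Kafaki, S.; Mahdavi-Amiri, N. Two modified hybrid conjugate gradient methods based on a hybrid secant equation. *Math. Model. Anal.* **2013**, *18*, 32–52.
13. Diao, R. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. *arXiv* **2026**, arXiv:2609.09686.
14. Powell, M.J.D. On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables. *Math. Program.* **2000**, *87*, 281–301.
15. Andrei, N. An acceleration of gradient descent algorithm with backtracking for unconstrained optimization. *Numer. Algorithms* **2006**, *42*, 63–73.
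16. Mascarenhas, W.F. The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.* **2004**, *99*, 49–61.
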